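\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}

\title{\LARGE\bf On the Sample Complexity of Distributional Policy Gradient Algorithms at Extreme Risk Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive reinforcement learning matters most when the outcomes to be avoided are rare. Existing guarantees for the static Conditional Value-at-Risk (CVaR) at level $\alpha$ require a number of samples polynomial in $1/\alpha$, and this is unavoidable if a single transition can be as rare as $\alpha$. This paper shows that the dependence becomes polylogarithmic when rare outcomes arise from sequences of transitions that are not themselves rare. Consider discounted Markov decision processes with effective horizon $H=1/(1-\gamma)$ whose nonzero transition probabilities are at least $p$, and let $\alpha=p^k$ with $k\ge1$. On sufficiently large state spaces, the minimax number of generative-model samples needed for an $\eps$-optimal policy is $\tilde\Theta(|\cS||\cA|\gamma^{2k}H^2k(H+k/p)/\eps^2)$ while $\gamma^kH$ is large relative to $\eps$. It falls to $\tilde\Theta(|\cS||\cA|/p)$ once $\gamma^kH\le\eps/4$. A categorical distributional policy gradient algorithm attains the first rate in $\tilde O(H)$ iterations. One data set of size $\tilde\Theta(|\cS||\cA|H^4/(p\eps^2))$ is necessary and sufficient for all law-invariant coherent risk measures at once. We also prove an exponential separation from Monte Carlo policy gradient methods.
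\end{abstract}

\section{Introduction}
Controllers for power grids, vehicles and medical treatment are often judged by outcomes that occur once in a million runs or less. Reinforcement learning (RL) models such problems as Markov decision processes (MDPs), and risk-sensitive RL replaces the expected cumulative cost by a risk measure. Coherent risk measures \cite{artzner} are the standard choice. The most common one is the Conditional Value-at-Risk (CVaR), which averages the worst $\alpha$-fraction of outcomes \cite{rockafellar}. A risk measure can be nested across stages or applied once to the total cost. This paper studies the second, static, problem
\begin{equation}\label{eq:problem}
\inf_\pi\ \CVaR_\alpha(Z^s_\pi),
\end{equation}
where $Z^s_\pi$ is the discounted cost of policy $\pi$ from state $s$, and the infimum is over all history-dependent policies.

The main practical obstacle in \eqref{eq:problem} is the amount of data needed when $\alpha$ is small. The sample-based policy gradient (SPG) method \cite{tamar} learns only from the $\alpha$-fraction of trajectories that reach the tail, and several remedies have been proposed \cite{greenberg,luo}. Distributional RL \cite{bellemare,rowland} instead assembles the law of $Z^s_\pi$ from one-step transitions. Yu, Xiao and Ying \cite{yu} used it to build a categorical distributional policy gradient algorithm (CDPG) and observed that it needs fewer samples than SPG. Their analysis assumes a known model and gives stationary points, with a support size proportional to $\alpha^{-2}$. Global guarantees can be obtained by augmenting the state \cite{bauerle,pires,wangoce,kim}; see \cite{chavez,muni} for recent work. To our knowledge, the existing finite-sample bounds for \eqref{eq:problem} are all polynomial in $1/\alpha$, and the lower bound of \cite{wks} shows that this cannot be avoided in general.

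Such lower bounds use a single outcome whose probability is of order $\alpha$. Many failures have a different origin. A system with redundancy fails when several ordinary faults coincide, and each fault can be observed on its own even if the failure never is. We ask how much data is needed to act optimally against such failures. We model them by assuming that every possible transition has probability at least $p$, while $\alpha$ may be exponentially smaller.

The closest earlier results concern other problems. Cheng and Weare \cite{cheng} showed that temporal-difference learning can predict rare events of an uncontrolled chain with exponentially fewer samples than Monte Carlo. The endpoint $\alpha=0$ is the worst-path problem \cite{du}, whose complexity is $\tilde\Theta(|\cS||\cA|/p)$ \cite{deng}. The smallest transition probability also appears in bounds for robust MDPs \cite{shi}. We treat control for static CVaR over the range $0\le\alpha\le p$. The contributions are as follows.

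\begin{itemize}
\item In Section~\ref{sec:mult}, we show that an empirical model preserves optimal tail expectations up to a small \emph{relative} error, even when they are exponentially small (Theorem~\ref{thm:sim}). The main tool is a power inequality for empirical measures (Lemma~\ref{lem:power}).
\item In Section~\ref{sec:alg}, we give a globally convergent distributional policy gradient algorithm, bound its sample complexity (Theorem~\ref{thm:upper}), and prove a matching lower bound (Theorem~\ref{thm:lower}). Table~\ref{tab} summarizes this main result. The complexity is not monotone in the risk level. It grows like $\log(1/\alpha)$, then like $\log^2(1/\alpha)$, peaks near $\alpha=p^H$, and then collapses.
\item In Section~\ref{sec:ext}, we treat all law-invariant coherent risk measures, parametric policies, and continuous spaces with Gaussian noise. We also give MDPs on which SPG needs $\Omega(1/\alpha)$ trajectories, while the distributional algorithm needs a number polynomial in $\log(1/\alpha)$.
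\end{itemize}

\begin{table}[t]
\centering
\caption{Minimax samples per state-action pair at level $\alpha=p^k$, $k\ge1$, up to logarithms not involving $\alpha$. The conditions are in Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}.}
\label{tab}
\begin{tabular}{ll}
\toprule
Depth of the tail & Samples\\
\midrule
$k\le pH$ & $H^3k/\eps^2$\\
$pH\le k\le H$ & $H^2k^2/(p\eps^2)$\\
$k\ge H$ and $\gamma^kH\gg\eps$ & $\gamma^{2k}H^2k^2/(p\eps^2)$\\
$\gamma^kH\le\eps/4$ & $1/p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Markov Decision Processes}
Let $(\cS,\cA,P,C,\gamma)$ be a finite MDP with $|\cA|\ge2$, known costs $C(s,a)\in[0,1]$, and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Policies may be randomized and history-dependent. The discounted cost is $Z=\sum_{t\ge0}\gamma^tC(s_t,a_t)\in[0,H]$.

\begin{assumption}\label{as:p}
Every nonzero probability $P(s'|s,a)$ is at least $p$, where $p\in(0,1/2]$.
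\end{assumption}

This assumption is in force throughout, except in Section~\ref{sec:gauss}. Neither $P$ nor its support is known. A \emph{generative model} returns an independent draw from $P(\cdot|s,a)$ for any requested pair. We write $\hat P$ for the empirical kernel formed from $n$ draws per pair, and a hat marks any quantity computed under $\hat P$.

The symbols $\mathsf c,\mathsf C$ denote positive absolute constants. The notation $\tilde O,\tilde\Theta$ hides powers of logarithms of $|\cS|$, $|\cA|$, $H$, $1/p$, $1/\eps$ and the inverse failure probability. \emph{It never hides a factor $\log(1/\alpha)$.}

\subsection{Coherent Risk Measures}
For $\alpha\in(0,1]$, the formula of \cite{rockafellar} is
\[
\CVaR_\alpha(Z)=\min_{b\in\mathbb R}\{b+\alpha^{-1}\E(Z-b)_+\},
\]
and a $(1-\alpha)$-quantile attains the minimum. We let $\CVaR_0$ be the essential supremum. The \emph{depth} of the level $\alpha$ is
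\[
k=\frac{\log(1/\alpha)}{\log(1/p)}\in[0,\infty],\qquad\text{so that }\alpha=p^k.
\]
A policy is \emph{$\eps$-optimal} if it is within $\eps$ of \eqref{eq:problem} from every initial state.

Every law-invariant coherent risk measure on the bounded random variables of a standard atomless probability space has the form
\begin{equation}\label{eq:kusuoka}
\rho(Z)=\sup_{\mu\in\mathcal M_\rho}\int\CVaR_\alpha(Z)\,\mu(d\alpha)
\end{equation}
for a set $\mathcal M_\rho$ of probability measures on $[0,1]$ \cite{kusuoka,jouini}.

\subsection{Categorical Distributional Reinforcement Learning}
Fix $\eps\in(0,1]$ and put
\[
\zeta=\eps/4,\qquad T=\lceil H\log(2H/\zeta)\rceil,\qquad\Delta=\zeta/(2T).
\]
Define rounded costs $c_t(s,a)=\Delta\lfloor\gamma^tC(s,a)/\Delta\rfloor$ and their sum $Y=\sum_{t<T}c_t(s_t,a_t)$. On every trajectory,
\begin{equation}\label{eq:round}
Z-\zeta\le Y\le Z.
\end{equation}
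Hence replacing $Z$ by $Y$ lowers any coherent risk measure by at most $\zeta$. The law of $Y$ is categorical on $\cG=\Delta\mathbb Z\cap[0,H]$. The support size $N=|\cG|=\tilde O(H^2/\eps)$ does not depend on $\alpha$. For $\alpha>0$ let
\[
J_s(\pi,b)=b+\alpha^{-1}\E^\pi_s(Y-b)_+,
\]
so that $\CVaR_\alpha(Y)=\min_{b\in\cG}J_s(\pi,b)$.

Following \cite{bauerle}, we track a budget with $b_0=b\in\cG$ and $b_{t+1}=b_t-c_t(s_t,a_t)$. The augmented states are $x=(t,s,b)$ with $0\le t\le T$, $b\in\Delta\mathbb Z$ and $-\sum_{i<t}\gamma^i\le b\le H$. There are at most $2N$ budget values. The only cost in the augmented MDP is the terminal cost $(-b_T)_+\in[0,H]$. A deterministic Markov policy of this MDP attains its optimal value $V^*(x)$ among all policies.

For a Markov policy $\pi$ of the augmented MDP, let $\eta^{(x,a)}$ be the law of the remaining rounded cost. It is the point mass at $0$ when $t=T$. For $t<T$, with $c=c_t(s,a)$ and $x'=(t+1,s',b-c)$, it satisfies the distributional Bellman equation
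\begin{equation}\label{eq:bellman}
\eta^{(x,a)}(z)=\sum_{s',a'}P(s'|s,a)\pi(a'|x')\,\eta^{(x',a')}(z-c).
\end{equation}

\section{A Multiplicative Error Analysis}\label{sec:mult}
An additive error in $\E(Y-b)_+$ is amplified by $1/\alpha$ in $J_s$, so we control relative errors instead. Fix a failure probability $\delta\in(0,1)$ and put
\[
\iota=\log\frac{2|\cS||\cA|(|\cS|+2TN)}{\delta},\qquad\xi=\sqrt{\frac{3\iota}{np}}.
\]
If $\xi\le1$, the Chernoff bound shows that
\begin{equation}\label{eq:entry}
|\hat P(s'|s,a)-P(s'|s,a)|\le\xi P(s'|s,a)\quad\forall s,a,s'
\end{equation}
fails with probability at most $2|\cS|^2|\cA|e^{-\iota}\le\delta$.

Multiplying \eqref{eq:entry} along a path gives a relative error of order $T\xi$, which is too large for the optimal rate. The next lemma improves on it by raising the value function to a power slightly different from one. The resulting Jensen gap absorbs the sampling noise. We write $\mu f$ for the mean of $f$ under $\mu$. All proofs are in the appendices.

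\begin{lemma}[Empirical Power Inequality]\label{lem:power}
Let $\hat\mu$ be the empirical measure of $n$ independent draws from a distribution $\mu$ on a finite set, and let $f>0$ be a fixed function. With probability at least $1-2e^{-\iota}$, the following holds. If $|\hat\mu-\mu|\le\xi\mu$ entrywise, $40\xi\le\lambda\le1/4$, and $\kappa:=54\iota/(n\lambda)\le1$, then
\[
\hat\mu f^{1-\lambda}\le e^{\kappa}(\mu f)^{1-\lambda},\qquad
\hat\mu f^{1+\lambda}\ge e^{-\kappa}(\mu f)^{1+\lambda}.
\]
\end{lemma}

The loss $\kappa$ does not depend on the range or the variance of $f$. It is paid at each step, whereas the change of exponent is paid only once. To state the consequence, fix $\alpha>0$ and define
\[
u^\pi(s,b)=\frac{\alpha\zeta+\E^\pi_s(Y-b)_+}{2H},\qquad L=\log\frac{2H}{\alpha\zeta}.
\]
Then $e^{-L}\le u^\pi\le1$. Let $u^*(s,b)=\min_\pi u^\pi(s,b)$.

\begin{theorem}[Multiplicative Simulation Theorem]\label{thm:sim}
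Suppose that $T\xi\le1/4$, $40\xi\le\lambda\le1/4$, and
\[
\nu:=\lambda L+\frac{54T\iota}{n\lambda}\le1.
\]
With probability at least $1-\delta$, inequality \eqref{eq:entry} holds and, at every $(s,b)\in\cS\times\cG$ and for every policy $\pi$,
\begin{align}
\hat u^*&\le e^\nu u^*,\label{eq:sima}\\
u^\pi-u^*&\le2\,(e^\nu\hat u^\pi-u^*).\label{eq:simb}
\end{align}
\end{theorem}

The best choice of $\lambda$ gives $\nu$ of order $\sqrt{TL\iota/n}+L\sqrt{\iota/(np)}$. Since \eqref{eq:simb} holds for all policies on one event, it applies to a policy computed from the data.

The Jensen gap plays the role that the law of total variance plays in risk-neutral RL \cite{azar}. Changing exponents to compare rare events under two measures is known from the R\'enyi divergence bounds of \cite{atar}. Those bounds hold for all functions at once, and here they would cost an extra factor equal to the number of successor states. Lemma~\ref{lem:power} avoids this factor because it is applied only to the true optimal value function.

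\section{A Distributional Policy Gradient Algorithm with Optimal Sample Complexity}\label{sec:alg}
\subsection{Algorithm and Global Convergence}
Algorithm~\ref{alg} alternates distributional policy evaluation and policy improvement, as in \cite{yu}. It uses a softmax policy $\pi_\theta(a|x)\propto e^{\theta(x,a)}$ and natural policy gradient steps on the augmented MDP, as in \cite{wangoce}. The step sizes grow geometrically, as in \cite{xiao}.

\begin{algorithm}[ht]
\caption{\textbf{Categorical Natural Policy Gradient}}\label{alg}
\begin{algorithmic}
\REQUIRE level $\alpha>0$, accuracy $\eps$, sample size $n$, iterations $K$
\STATE Form $\hat P$ from $n$ draws per pair and set $\theta_0=0$.
\FOR{$j=0,\dots,K-1$}
\STATE \# Distributional policy evaluation
\STATE Solve \eqref{eq:bellman} under $\hat P$ and $\pi_{\theta_j}$ to obtain $\hat\eta_j$.
\STATE \# Distributional policy improvement, at each $x=(t,s,b)$
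\STATE $Q_j(x,a)\leftarrow\sum_{z\in\cG}\hat\eta_j^{(x,a)}(z)\,(z-b)_+$
\STATE $\theta_{j+1}(x,a)\leftarrow\theta_j(x,a)-2^jQ_j(x,a)$
\ENDFOR
\STATE Return $\pi_{\theta_K}$ and budgets $b_s\in\arg\min_{b\in\cG}\hat J_s(\pi_{\theta_K},b)$.
\end{algorithmic}
\end{algorithm}

From initial state $s$, the returned policy starts with budget $b_s$. After time $T$ it acts arbitrarily. Each iteration takes a number of arithmetic operations polynomial in $|\cS|$, $|\cA|$, $H$ and $1/\eps$.

\begin{proposition}[Global Convergence]\label{prop:npg}
If
\begin{equation}\label{eq:K}
K\ge T+\log_2\frac{H+2\log|\cA|}{\alpha\zeta},
\end{equation}
then $\hat J_s(\pi_{\theta_K},b_s)\le\min_{\pi,b}\hat J_s(\pi,b)+\zeta$ for every $s$.
\end{proposition}

\subsection{Sample Complexity}
The statistical guarantee holds for any method that solves the empirical problem, including dynamic programming.

\begin{theorem}[Upper Bound]\label{thm:upper}
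Let $\alpha,\eps\in(0,1]$ and $R=16\gamma^kH+\eps$. Suppose that
\begin{equation}\label{eq:n}
n\ge\mathsf C\,\iota\left[\frac{R^2}{\eps^2}\Big(TL+\frac{L^2}{p}\Big)+\frac{T^2}{p}\right].
\end{equation}
With probability at least $1-\delta$, the following holds for all $s$, $\pi$ and $b\in\cG$. If $\hat J_s(\pi,b)\le\min\hat J_s+\zeta$, then $\pi$ is within $\eps$ of \eqref{eq:problem} from $s$.
\end{theorem}

The factor $\gamma^k$ has a simple source. It takes about $k$ steps to build up an event of probability $\alpha$, so the optimal threshold is within $O(\gamma^kH)$ of the optimal worst-case cost. Only the cost beyond this threshold is exposed to estimation error.

\begin{corollary}\label{cor:upper}
Let $0\le\alpha\le p$ and $\eps\in(0,1]$. An $\eps$-optimal policy is obtained with probability at least $1-\delta$ in each of the following cases.
\begin{itemize}
\item[(a)] If $\eps<4\gamma^kH$, by Algorithm~\ref{alg} with $\tilde O(H)$ iterations and a total number of samples
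\[
\tilde O\left(\frac{|\cS||\cA|\,\gamma^{2k}H^2k}{\eps^2}\Big(H+\frac kp\Big)\right).
\]
\item[(b)] If $\eps\ge4\gamma^kH$, by drawing $\tilde O(|\cS||\cA|/p)$ samples and minimizing the worst-case value of $Y$ over the observed transitions.
\end{itemize}
\end{corollary}

\subsection{A Matching Lower Bound}
A \emph{learner with budget $B$} knows everything except $P$. It makes at most $B$ queries to the generative model, possibly adaptively and at random, and returns a policy.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0\le\alpha\le p\le1/4$. Suppose that a learner with budget $B$ returns an $\eps$-optimal policy with probability at least $9/10$ on every MDP satisfying Assumption~\ref{as:p}.
\begin{itemize}
\item[(a)] If $\eps\le\mathsf c\gamma^kH$ and $|\cS|\ge\mathsf C(H^{3/2}+k)$, then
\[
B\ge\mathsf c\,\frac{|\cS||\cA|\,\gamma^{2k}H^2k}{\eps^2}\Big(H+\frac kp\Big).
\]
\item[(b)] If $\eps<H/16$ and $|\cS|\ge3$, then $B\ge\mathsf c|\cS||\cA|/p$.
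\end{itemize}
\end{theorem}

The two terms in (a) come from two ways of reaching the tail. One uses $k$ consecutive transitions of probability about $p$. The other uses about $H$ nearly fair coin flips, each of which slightly changes the chance of failure. For $k\le H$, the cost of risk aversion relative to the risk-neutral rate $|\cS||\cA|H^3/\eps^2$ of \cite{azar} is therefore a factor $k+k^2/(pH)$, up to logarithms.

\section{Extensions and Comparison with SPG}\label{sec:ext}
\subsection{All Coherent Risk Measures}
CVaR is closely related to multiplicative perturbations of the transition kernel \cite{chow}. For such perturbations, the error bound is uniform over risk measures.

\begin{theorem}\label{thm:all}
If $n\ge192\,T^2H^2\iota/(p\eps^2)$, then with probability at least $1-\delta$,
\[
|\hat\rho(Z^s_\pi)-\rho(Z^s_\pi)|\le\eps/2
\]
for every state $s$, policy $\pi$ and law-invariant coherent risk measure $\rho$.
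\end{theorem}

Thus $\tilde O(|\cS||\cA|H^4/(p\eps^2))$ samples suffice to optimize any such $\rho$, even one chosen after seeing the data. Theorem~\ref{thm:lower}(a) with $k=H$ shows that this number is already necessary for $\CVaR_{p^H}$. This is a statement about samples, and we make no computational claim for general $\rho$.

\subsection{Parametric Policies}
Let $\pi_\theta$, $\theta\in\mathbb R^d$, be any twice continuously differentiable policy class with $\|\nabla\log\pi_\theta\|\le G$ and $\|\nabla^2\log\pi_\theta\|\le G^2$. Fix $s$ and write $J(\theta,b)=J_s(\pi_\theta,b)$. The CDPG update of \cite{yu}, with our rounding and the exact gradient of the empirical model, is
\[
b_j\in\arg\min_{b\in\cG}\hat J(\theta_j,b),\quad
\theta_{j+1}=\theta_j-\beta^{-1}\nabla_\theta\hat J(\theta_j,b_j).
\]

\begin{proposition}\label{prop:param}
Let $\beta=6G^2T^2H$ and $K\ge8\beta H/\eps^2$, and suppose that \eqref{eq:entry} holds with $\xi\le\eps/(4(1+GT)TH)$. For every $\alpha\in(0,1]$, the iterate $j<K$ with the smallest empirical gradient satisfies
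\[
\|\nabla_\theta J(\theta_j,b_j)\|\le\eps,\quad J(\theta_j,b_j)\le\min_bJ(\theta_j,b)+\eps.
\]
\end{proposition}

The support size, iteration count and sample size are all independent of $\alpha$, and no quantile separation assumption is needed.

\subsection{Continuous States and Actions}\label{sec:gauss}
A logarithmic dependence on $\alpha$ does not require a smallest transition probability. Let the states be in $\mathbb R^d$, let the action space be Borel, and suppose that $s'\sim\mathcal N(F(s,a),I)$. Let $\hat P$ be the same model with $F$ replaced by an estimate $\hat F$.

\begin{proposition}\label{prop:gauss}
If $\sup_{s,a}\|\hat F(s,a)-F(s,a)\|\le r$ and $r\sqrt{2TL}\le1$, then for every policy and initial state,
\[
|\widehat{\CVaR}_\alpha(Z)-\CVaR_\alpha(Z)|\le4Hr\sqrt{2TL}+\zeta.
\]
\end{proposition}

Whenever $F$ can be estimated uniformly at the rate $r^2=O(1/n)$, the required sample size is therefore linear in $\log(1/\alpha)$.

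\subsection{Comparison with SPG}
Finally, we compare methods that learn from trajectories alone. Call a method \emph{return-based} if it uses each trajectory only through its total cost and the state-action pairs at which there was a choice of action. SPG is return-based, since it uses only the total cost and the score function.

\begin{proposition}\label{prop:sep}
For each integer $\ell\ge3$, let $\alpha=2^{1-\ell}/(\ell+1)$ and $\eps=1/10$. There are two MDPs with $\ell+4$ states and a common initial state $s_0$ with the following properties. Any return-based method that is within $\eps$ of \eqref{eq:problem} from $s_0$ with probability $9/10$ on both needs at least $4/(5\alpha)$ trajectories. Algorithm~\ref{alg} achieves this using the transitions in $\tilde O(\ell^6)$ trajectories of the uniform policy.
\end{proposition}

The advantage observed experimentally in \cite{yu} can thus be exponential. It comes from recombining transitions of different trajectories through a Bellman equation.

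\section{Conclusions}
We determined the minimax sample complexity of static CVaR control at risk levels below the smallest transition probability. It is at most quadratic in $\log(1/\alpha)$, bounded over all levels, and largest near $\alpha=p^H$. The bounds match up to logarithms for $\eps\le1/10$ and $p\le1/4$, with two qualifications. The lower bound requires a state space of order at least $H^{3/2}+k$, and the window $\mathsf c\gamma^kH<\eps<4\gamma^kH$ in which the complexity collapses is not resolved. The upper bound also needs data from every state-action pair. It remains open which weaker coverage conditions suffice, and whether a model-free critic attains the same rate.

\onecolumn
\appendices

\section{Useful Lemmas}

\begin{lemma}\label{lem:path}
Suppose that \eqref{eq:entry} holds and $T\xi\le1/4$. Under any policy, the ratio of the probabilities of a possible $T$-step path under $P$ and $\hat P$, taken in either order, is within $2T\xi$ of $1$. Moreover, for all $\alpha\in[0,1]$,
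\[
|\widehat{\CVaR}_\alpha(Y)-\CVaR_\alpha(Y)|\le2T\xi H.
\]
\end{lemma}
\begin{proof}
The policy factors cancel. Hence the ratio lies between $(1-\xi)^T\ge1-T\xi$ and $(1-\xi)^{-T}\le1+2T\xi$. Let $\alpha>0$, and let $b\in\cG$ be an optimal threshold under one of the two kernels. Under that kernel, $\alpha^{-1}\E(Y-b)_+=\CVaR_\alpha(Y)-b\le H$. Using the same $b$ under the other kernel increases this term by at most $2T\xi H$. For $\alpha=0$, the two laws of $Y$ have the same support.
\end{proof}

Define the optimal worst-case cost by $W_T=0$ and
\[
W_t(s)=\min_a\Big\{c_t(s,a)+\max_{s':\,P(s'|s,a)>0}W_{t+1}(s')\Big\}.
\]
It depends only on the support of $P$. The policy that takes the minimizing actions guarantees $Y\le W_0(s)$, and $W_0(s)\in\cG$.

\begin{lemma}\label{lem:worst}
(i) For every policy and integer $j\ge0$, we have $\Prb_s(Y\ge W_0(s)-\gamma^jH)\ge p^j$.

(ii) Suppose that $\alpha>0$, \eqref{eq:entry} holds and $T\xi\le1/4$. Let $J'$ be $J_s$ or $\hat J_s$. If $b\in\cG$ and $J'(\pi,b)\le\min J'+\zeta$, then
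\[
J'(\pi,b)-b\le16\gamma^kH+2\zeta.
\]
\end{lemma}
\begin{proof}
(i) Whatever action is taken at time $t$, with conditional probability at least $p$ the next state maximizes $W_{t+1}$ over the possible successors. If this happens in each of the first $j'=\min\{j,T\}$ steps, then $\sum_{t<j'}c_t(s_t,a_t)+W_{j'}(s_{j'})\ge W_0(s)$. The claim follows because $W_{j'}\le\gamma^jH$.

(ii) Put $W=W_0(s)$ and $v=J'(\pi,b)-b$. The worst-case optimal policy with threshold $W$ shows that $\min J'\le W$. Thus $b+v\le W+\zeta$. If $k<3$, then $v\le H+\zeta\le8\gamma^kH+\zeta$.

If $k\ge3$, take $j=\lfloor k\rfloor-2$. Then $p^j\ge4\alpha$ and $\gamma^j\le8\gamma^k$. By Lemma~\ref{lem:path}, the event in (i) has probability at least $2\alpha$ under both kernels. Therefore
\[
v\ge2(W-\gamma^jH-b)\ge2(v-\zeta-\gamma^jH),
\]
which gives $v\le2\gamma^jH+2\zeta\le16\gamma^kH+2\zeta$.
\end{proof}

The next lemma combines Assouad's method with the bandit argument of \cite{auer}. Consider a set of \emph{decision states} $i$ with independent, uniformly distributed \emph{hidden actions} $h_i\in\cA$. At state $i$, the hidden action has next-state law $P_i^0$ and all other actions have law $P_i^1$. The rest of the MDP is fixed.

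\begin{lemma}\label{lem:test}
Suppose that for each $i$, either $\KL(P_i^1\|P_i^0)\le2\chi$ or $\TV(P_i^1,P_i^0)\le\chi$. Let $r_i$ be a distribution on $\cA$ determined by the learner's output and $(h_l)_{l\ne i}$, and put $e_i=1-r_i(h_i)$. Let $\omega_i\in[0,\bar\omega]$ be fixed weights with sum $\omega>0$. If $B\le|\cA|\omega/(512\chi\bar\omega)$, then
\[
\Prb\Big(\sum_i\omega_ie_i\ge\omega/8\Big)\ge1/7.
\]
\end{lemma}
\begin{proof}
Put $n_0=|\cA|/(64\chi)$. Fix $i$ and condition on the other hidden actions. Stop the learner just before it would exceed $n_0$ queries at state $i$, and let $n_a$ be the number of its queries to $(i,a)$. Let $\Prb_a$ be the law of the stopped transcript, including the learner's randomness, when $h_i=a$. Let $\Prb_\emptyset$ be its law when all actions at $i$ use $P^1_i$. Then
\[
\TV(\Prb_\emptyset,\Prb_a)\le\sqrt{\chi\,\E_\emptyset n_a}.
\]
Under the first hypothesis, this follows from the chain rule and Pinsker's inequality. Under the second, coupling the answers to the queries bounds the distance by $\min\{1,\chi\E_\emptyset n_a\}$, which is at most the square root.

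Since $\sum_an_a\le n_0$, averaging over $a$ and applying the Cauchy--Schwarz inequality gives
\[
\E\big[r_i(h_i)\mathbf 1\{\text{at most $n_0$ queries at }i\}\big]\le\frac1{|\cA|}+\sqrt{\frac{\chi n_0}{|\cA|}}\le\frac58.
\]
At most $B/n_0$ states receive more than $n_0$ queries, and their total weight is at most $\bar\omega B/n_0\le\omega/8$. Hence $\E\sum_i\omega_ie_i\ge\omega/4$. The sum never exceeds $\omega$, so it is at least $\omega/8$ with probability at least $1/7$.
\end{proof}

\section{Omitted Proofs}
\subsection{Proofs in Section~\ref{sec:mult}}

\noindent\textbf{Proof of Lemma~\ref{lem:power}.}
By homogeneity we may assume $\mu f=1$. Put $g=f-1>-1$, $\psi(y)=\min\{y^2,|y|\}$, and $\Psi=\mu\psi(g)$. For $y>-1$ and $0<\lambda\le1/4$,
\begin{equation}\label{eq:point}
(1+y)^{1+\lambda}\ge1+(1+\lambda)y+\tfrac\lambda8\psi(y),\qquad
(1+y)^{1-\lambda}\le1+(1-\lambda)y-\tfrac\lambda8\psi(y).
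\end{equation}
To see this, let $\phi(y)$ be either $(1+y)^{1+\lambda}-1-(1+\lambda)y$ or $1+(1-\lambda)y-(1+y)^{1-\lambda}$. Both functions are convex with $\phi(0)=\phi'(0)=0$, and $\phi''\ge\frac34\,2^{-5/4}\lambda\ge\lambda/4$ on $(-1,1]$. Thus $\phi(y)\ge\lambda y^2/8$ on this interval. For $y>1$, convexity gives $\phi(y)\ge y\phi(1)\ge\lambda y/8$.

Write $g=g_1+g_2$ with $g_1=g\mathbf 1\{g\le1\}$. The function $g_1$ takes values in $[-1,1]$ and has variance at most $\Psi$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
\[
|(\hat\mu-\mu)g_1|\le\sqrt{2\Psi\iota/n}+2\iota/n.
\]
Since $0\le g_2\le\psi(g)$, the entrywise hypothesis gives $|(\hat\mu-\mu)g_2|\le\xi\Psi\le\lambda\Psi/40$. It also gives $\hat\mu\psi(g)\ge\Psi/2$. Using $\mu g=0$ and $\sqrt{2\Psi\iota/n}\le\lambda\Psi/40+20\iota/(n\lambda)$, we obtain
\[
\frac54|\hat\mu g|\le\frac54\Big(\frac{\lambda\Psi}{20}+\frac{21\iota}{n\lambda}\Big)\le\frac\lambda8\hat\mu\psi(g)+\frac\kappa2.
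\]
Integrating \eqref{eq:point} against $\hat\mu$ now yields $\hat\mu f^{1-\lambda}\le1+\kappa/2\le e^\kappa$ and $\hat\mu f^{1+\lambda}\ge1-\kappa/2\ge e^{-\kappa}$. The last step uses $\kappa\le1$.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sim}.}
Let $U(x)=(\alpha\zeta+V^*(x))/(2H)\in[e^{-L},1]$, where $V^*$ is computed under the true kernel. For each $x=(t,s,b)$ with $t<T$ and each action $a$, apply Lemma~\ref{lem:power} to
\[
\mu=P(\cdot|s,a),\qquad f=U(t+1,\,\cdot\,,b-c_t(s,a)).
\]
These functions do not depend on the data, and there are at most $2TN|\cS||\cA|$ of them. By the choice of $\iota$, with probability at least $1-\delta$ both \eqref{eq:entry} and all conclusions of the lemma hold. Fix such a data set.

Along a trajectory of the augmented MDP, write $U_t=U(x_t)$. Let $q_t$ be the mean of $U(x_{t+1})$ given $(x_t,a_t)$ under the \emph{true} kernel. The Bellman optimality equation gives $q_t\ge U_t$, with equality for optimal actions. Also $U_0=u^*$, $\E^\pi U_T=u^\pi$ and $\hat\E^\pi U_T=\hat u^\pi$. Let $\hat\E_t$ denote expectation under $\hat P$ given the history through $a_t$. Lemma~\ref{lem:power} states that
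\begin{equation}\label{eq:step}
\hat\E_tU_{t+1}^{1-\lambda}\le e^\kappa q_t^{1-\lambda},\qquad
\hat\E_tU_{t+1}^{1+\lambda}\ge e^{-\kappa}q_t^{1+\lambda}.
\end{equation}

Under an optimal policy $\pi^*$ of the true augmented MDP, we have $q_t=U_t$. Iterating the first inequality in \eqref{eq:step} gives
\[
\hat u^*\le\hat\E^{\pi^*}U_T\le\hat\E^{\pi^*}U_T^{1-\lambda}\le e^{T\kappa}U_0^{1-\lambda}\le e^{T\kappa+\lambda L}U_0.
\]
Since $\nu=T\kappa+\lambda L$, this is \eqref{eq:sima}.

Now let $\pi$ be any policy and put $\Gamma=\sum_{t<T}(q_t-U_t)\ge0$. We have
\[
q_t^{1+\lambda}\ge q_tU_t^\lambda\ge U_t^{1+\lambda}+e^{-\lambda L}(q_t-U_t).
\]
Multiply the second inequality in \eqref{eq:step} by $e^{(t+1)\kappa}$, take expectations, and sum over $t<T$. The result is
\[
e^{T\kappa}\,\hat\E^\pi U_T^{1+\lambda}\ge U_0^{1+\lambda}+e^{-\lambda L}\,\hat\E^\pi\Gamma.
\]
Since $U_T^{1+\lambda}\le U_T$ and $U_0^{1+\lambda}\ge e^{-\lambda L}U_0$, it follows that $\hat\E^\pi\Gamma\le e^\nu\hat u^\pi-u^*$. Under the true kernel the sum telescopes, so $\E^\pi\Gamma=u^\pi-u^*$. Finally, $\Gamma$ is a nonnegative function of the $T$-step path. Lemma~\ref{lem:path} therefore gives $\E^\pi\Gamma\le2\hat\E^\pi\Gamma$, which proves \eqref{eq:simb}.\hfill$\blacksquare$

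\subsection{Proofs in Section~\ref{sec:alg}}

\noindent\textbf{Proof of Proposition~\ref{prop:npg}.}
All quantities in this proof refer to the empirical augmented MDP. Write $\pi_j=\pi_{\theta_j}$ and let $V_j$ be its value function. Then $Q_j$ is its action-value function, and $\pi_{j+1}\propto\pi_j\exp(-2^jQ_j)$. At each state and for every action distribution $\pi$, direct substitution gives
\begin{equation}\label{eq:three}
2^j\langle Q_j,\pi_{j+1}-\pi\rangle=\KL(\pi\|\pi_j)-\KL(\pi\|\pi_{j+1})-\KL(\pi_{j+1}\|\pi_j).
\end{equation}
Taking $\pi=\pi_j$ shows that $\langle Q_j,\pi_{j+1}\rangle\le V_j$. Backward induction on $t$ then gives $V_{j+1}\le\langle Q_j,\pi_{j+1}\rangle\le V_j$.

Fix an initial state $(0,s,b)$. Let $\E^*$ denote expectation under an optimal policy $\hat\pi^*$, whose value is $\hat V^*$. Put $D_t(j)=\E^*[V_j(x_t)-\hat V^*(x_t)]\in[0,H]$. Taking $\pi=\hat\pi^*$ in \eqref{eq:three} gives
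\[
2^j\big(D_t(j+1)-D_{t+1}(j)\big)\le\E^*\big[\KL(\hat\pi^*\|\pi_j)(x_t)-\KL(\hat\pi^*\|\pi_{j+1})(x_t)\big].
\]
Sum over $j<K$ and set $\Sigma_t=\sum_{j=0}^K2^jD_t(j)$. Since $\pi_0$ is uniform, we get $\Sigma_t\le H+2\Sigma_{t+1}+2\log|\cA|$. Together with $\Sigma_T=0$, this yields
\[
D_0(K)\le2^{-K}\Sigma_0\le2^{T-K}(H+2\log|\cA|)\le\alpha\zeta.
\]
Thus $\hat J_s(\pi_K,b)\le\min_\pi\hat J_s(\pi,b)+\zeta$ for every $b\in\cG$. Minimizing over $b$ completes the proof.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
Put $\nu_0=\zeta/(8R)\le1/32$ and $\lambda=\nu_0/(2L)\le1/4$. For a large enough constant $\mathsf C$, condition \eqref{eq:n} implies
\[
\frac{54T\iota}{n\lambda}\le\frac{\nu_0}2,\qquad40\xi\le\lambda,\qquad T\xi\le\frac14.
\]
Hence Theorem~\ref{thm:sim} applies with $\nu\le\nu_0$, and $e^\nu-1\le2\nu_0$. Work on its event and fix $s$. Write $J^\circ(b)=\min_\pi J_s(\pi,b)$ and $J^*=\min_bJ^\circ(b)$. By definition,
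\[
\frac{2H}\alpha u^\pi(s,b)=J_s(\pi,b)-b+\zeta,
\]
and the same identity holds with hats. By Lemma~\ref{lem:worst}(ii), this quantity is at most $R$ for any pair that is $\zeta$-optimal in the corresponding model.

Applying \eqref{eq:sima} at a minimizer of $J^\circ$ gives $\min\hat J_s\le J^*+2\nu_0R$. For a pair $(\pi,b)$ as in the theorem, \eqref{eq:simb} gives
\[
J_s(\pi,b)-J^\circ(b)\le2\big(\hat J_s(\pi,b)+2\nu_0R-J^\circ(b)\big).
\]
Since $J^\circ(b)\ge J^*$, we conclude that
\[
J_s(\pi,b)\le2(J^*+2\nu_0R+\zeta)+4\nu_0R-J^*=J^*+3\zeta.
\]
By \eqref{eq:round}, $\CVaR_\alpha(Z^s_\pi)\le J_s(\pi,b)+\zeta\le J^*+\eps$, and $J^*$ is at most the value of \eqref{eq:problem}.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:upper}.}
(a) Here $R\le20\gamma^kH$, $T=\tilde O(H)$, and $L=k\log(1/p)+\log(8H/\eps)=\tilde O(k)$. We also have $H\le4k\gamma^kH/\eps$. For $k\le H$ this follows from $\gamma^k\ge\gamma^H\ge1/4$ and $\eps\le1\le k$. For $k>H$ it follows from $\eps<4\gamma^kH$. Therefore the term $T^2/p$ in \eqref{eq:n} is $\tilde O(\gamma^{2k}H^2k^2/(p\eps^2))$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:npg} give the sample bound. Finally, $k\le H\log(4H/\eps)$, so \eqref{eq:K} holds with $K=\tilde O(H)$.

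(b) With $n=\lceil\iota/p\rceil$, all possible transitions are observed with probability at least $1-\delta$. The resulting policy then guarantees $Z\le W_0(s)+\zeta$. By Lemma~\ref{lem:worst}(i) with $j=\lfloor k\rfloor$, or with $j\to\infty$ if $\alpha=0$, every policy has $\CVaR_\alpha(Z)\ge W_0(s)-2\gamma^kH$. The difference is at most $\zeta+\eps/2<\eps$.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Each construction has two absorbing states: a \emph{safe} state of cost $0$ and a \emph{failure} state of cost $1$. All other states have cost $0$. They are divided into as many disjoint copies of an acyclic gadget as possible, and any unused states lead to the safe state. Actions matter only at decision states, which carry hidden actions as in Lemma~\ref{lem:test}.

Run the returned policy from the first state of a copy. Let $d_i$ be the probability of visiting its decision state $i$, and let $r_i$ be the conditional law of the action taken there. We will always have $d_i>0$. Because the gadget is acyclic, $r_i$ is determined by the returned policy and the hidden actions at other states. Thus Lemma~\ref{lem:test} applies to $e_i=1-r_i(h_i)$. In each construction we show that the event in that lemma makes the policy more than $\eps$ suboptimal in some copy. Since $1/7>1/10$, this forces
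\begin{equation}\label{eq:B}
B>\frac{|\cA|\,\omega}{512\,\chi\,\bar\omega}.
\end{equation}

\emph{Part (b).} The gadget is a single decision state. The hidden action leads to the safe state. Every other action leads to failure with probability $p$ and to the safe state otherwise. The optimal CVaR is $0$. Since $\alpha\le p$, the returned policy has CVaR at least $\gamma He_i$ from state $i$. Take $\omega_i=1$ and $\chi=p$. On the event of Lemma~\ref{lem:test}, some $e_i$ is at least $1/8$, and the loss there is at least $H/16>\eps$. Now \eqref{eq:B} gives $B\ge\mathsf c|\cS||\cA|/p$.

\emph{Part (a): common structure.} Assume $\eps\le2^{-22}\gamma^kH$. The gadget consists of $j$ blocks followed by two filter states. The process either passes a block or filter, or moves to the safe state. If it passes all of them, it enters the failure state at a fixed time $D$.

Under the hidden actions, each block is passed with probability $q\in\{p,1/2\}$. Set
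\[
j=\Big\lfloor\frac{\log(1/\alpha)}{\log(1/q)}\Big\rfloor\ge1,\qquad\varrho=\frac{\alpha}{4q^j}\in\Big(\frac q4,\frac14\Big].
\]
Each filter is passed with probability $\sqrt\varrho$, which lies in $[p,1/2]$ because $p\le1/4$. The failure probability under the hidden actions is then $\alpha/4$. We will check that every policy has failure probability at most $\alpha$. Consequently,
\begin{equation}\label{eq:lin}
\CVaR_\alpha(Z)=\gamma^DH\,\Prb(\text{failure})/\alpha.
\end{equation}
Let $v(\cdot)$ be the failure probability from a given state under the hidden actions, and put $g_i=(P^1_i-P^0_i)v$. Telescoping $v$ along the trajectory gives
\begin{equation}\label{eq:pd}
\Prb(\text{failure})-\alpha/4=\sum_{i\text{ in the copy}}d_ie_ig_i.
\end{equation}

\emph{The term $k^2/p$.} Take $q=p$, so that $j=\lfloor k\rfloor\ge k/2$. Each block is one decision state. Its pass probability is $p$ under the hidden action and $p(1+\sigma)$ under the others, where
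\[
\sigma=\frac{256\,\eps}{\gamma^kHj}\le\frac1j.
\]
Assumption~\ref{as:p} holds, and every policy fails with probability at most $(1+\sigma)^j\alpha/4\le\alpha$. For the $i$th state of a copy, $d_i\ge p^{i-1}$ and $g_i=\sigma p^{j-i+1}\varrho$. Hence $d_ig_i\ge\sigma\alpha/4$.

Take $\omega_i=1$ and $\chi=p\sigma^2$. This choice is valid because $\KL(P_i^1\|P_i^0)\le p\sigma^2/(1-p)$. On the event of Lemma~\ref{lem:test}, some copy has $\sum_ie_i\ge j/8$. Here $D=j+2$, so $\gamma^D\ge\gamma^k/4$. By \eqref{eq:lin} and \eqref{eq:pd}, the loss in that copy is at least $\gamma^kH\sigma j/128=2\eps$. A copy has $j+2$ states, so $\omega\ge\mathsf c|\cS|$. Now \eqref{eq:B} gives
\[
B\ge\mathsf c\,|\cS||\cA|\,\gamma^{2k}H^2k^2/(p\eps^2).
\]
This proves (a) when $k\ge pH$.

\emph{The term $Hk$.} Suppose that $k<pH$ and take $q=1/2$. Since $p\le1/4$ and $k\ge1$, we have $k\le j\le k\log_2(1/p)\le H$. Put
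\[
m=\big\lfloor\sqrt{H/j}\big\rfloor\ge1,\qquad\sigma=\frac{2^{16}\eps}{Hjm},\qquad\text{so that }\sigma jm\le\frac1{64}.
\]
A block is a walk of $m^2$ steps, with states $(t,y)$ and starting point $(0,0)$. Only reachable states are included. Its transitions are as follows.
\begin{itemize}
\item If $t<m^2$ and $|y|<2m$, the state is a decision state. It moves to $(t+1,y+1)$ with probability $1/2$ under the hidden action and $(1+\sigma)/2$ under the others. Otherwise it moves to $(t+1,y-1)$.
\item If $t<m^2$ and $|y|=2m$, it moves to $(t+1,y)$.
\item From $(m^2,y)$, the block is passed with probability $1/2+y/(8m)$.
\end{itemize}
All these probabilities are at least $1/4\ge p$. Under any policy and given any history before the block, the final position has mean in $[0,\sigma m^2]$. The pass probability therefore lies in $[1/2,(1+\sigma m/4)/2]$, and it equals $1/2$ under the hidden actions. In particular, the failure probability is at most $e^{\sigma jm/4}\alpha/4\le\alpha$. Also $D=j(m^2+1)+2\le3H$, so $\gamma^D\ge1/64$.

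Under the hidden actions the position is a martingale. In block $l$ we thus have
\[
v(t,y)=\Big(\frac12+\frac y{8m}\Big)2^{-(j-l)}\varrho,\qquad g_i=\frac\sigma{8m}\,2^{-(j-l)}\varrho.
\]
Block $l$ is entered with probability at least $2^{-(l-1)}$. Let $d_i'$ be the probability of visiting $i$ given that its block is entered. Then \eqref{eq:pd} gives
\begin{equation}\label{eq:walk}
\Prb(\text{failure})-\frac\alpha4\ge\frac{\alpha\sigma}{16m}\sum_{i\text{ in the copy}}d_i'e_i.
\end{equation}

For a decision state $i=(t,y)$ with $t\ge(m^2-1)/2$, let $\omega_i$ be the value of $d_i'$ under the hidden actions. For other decision states let $\omega_i=0$. The largest atom of a fair $t$-step walk is at most $(t+1)^{-1/2}$, so we may take $\bar\omega=\sqrt2/m$. By Kolmogorov's inequality, the fair walk reaches $\pm2m$ within $m^2$ steps with probability at most $1/4$. At least $m^2/2$ values of $t$ carry weight, so each block has total weight at least $3m^2/8$.

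Given entry to a block, each step of the walk goes up with conditional probability in $[1/2,(1+\sigma)/2]$. By the chain rule and Pinsker's inequality, the law of the walk under any policy is within total variation $\sigma m\le1/64$ of its law under the hidden actions. The sum of $e_i$ along a walk lies in $[0,m^2]$. Hence, within each block,
\[
\sum_id_i'e_i\ge\sum_i\omega_ie_i-m^2/64.
\]

Take $\chi=\sigma^2$, which is valid because $\KL(P_i^1\|P_i^0)\le\sigma^2$. On the event of Lemma~\ref{lem:test}, some copy has $\sum_i\omega_ie_i\ge3jm^2/64$, and so $\sum_id_i'e_i\ge jm^2/32$. By \eqref{eq:lin} and \eqref{eq:walk}, the loss in that copy is at least $2^{-15}H\sigma jm=2\eps$.

A copy has at most $10jm^3+2\le12H^{3/2}$ states. There are therefore at least $\mathsf c|\cS|/(jm^3)$ copies, and $\omega/\bar\omega\ge\mathsf c|\cS|$. Since $j^2m^2\ge Hj/4\ge Hk/4$, inequality \eqref{eq:B} gives
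\[
B\ge\mathsf c\,|\cS||\cA|\,H^3k/\eps^2.
\]
This proves (a) when $k<pH$.\hfill$\blacksquare$

\subsection{Proofs in Section~\ref{sec:ext}}

\noindent\textbf{Proof of Theorem~\ref{thm:all}.}
The sample size gives $\xi\le\eps/(8TH)$. On the event \eqref{eq:entry}, Lemma~\ref{lem:path} and \eqref{eq:round} give
\[
|\widehat{\CVaR}_\alpha(Z)-\CVaR_\alpha(Z)|\le2T\xi H+\zeta\le\eps/2
\]
for all states, policies and $\alpha\in[0,1]$. The claim follows from \eqref{eq:kusuoka}.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:param}.}
Fix $j$ and put $X=(Y-b_j)_+/\alpha\ge0$. The choice of $b_j$ gives $\hat\E^{\theta_j}X\le H$. Let $\Lambda(\theta)$ be the likelihood ratio of a $T$-step path under $\pi_\theta$ relative to $\pi_{\theta_j}$. Then $\hat J(\theta,b_j)=b_j+\hat\E^{\theta_j}[\Lambda(\theta)X]$.

We have $\|\nabla\Lambda(\theta_j)\|\le GT$, so the step has length at most $GTH/\beta\le1/(GT)$. Within this distance of $\theta_j$, we have $\Lambda\le e$ and $\|\nabla^2\Lambda\|\le e(G^2T^2+G^2T)\le6G^2T^2$. Thus $\hat J(\cdot,b_j)$ is $\beta$-smooth there, and
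\[
\hat J(\theta_{j+1},b_{j+1})\le\hat J(\theta_{j+1},b_j)\le\hat J(\theta_j,b_j)-\frac{\|\nabla_\theta\hat J(\theta_j,b_j)\|^2}{2\beta}.
\]
The values $\hat J(\theta_j,b_j)$ lie in $[0,H]$. Hence the smallest empirical gradient has norm at most $\sqrt{2\beta H/K}\le\eps/2$. By Lemma~\ref{lem:path}, the true gradient differs from it by at most $2T\xi\cdot GTH\le\eps/2$. The same lemma gives
\[
J(\theta_j,b_j)\le\hat J(\theta_j,b_j)+2T\xi H\le\min_bJ(\theta_j,b)+4T\xi H,
\]
and $4T\xi H\le\eps$.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:gauss}.}
We may assume $r>0$. Let $\Lambda$ be the likelihood ratio of a $T$-step path under $\hat P$ relative to $P$. For $\lambda\in(0,1)$, applying the Gaussian moment generating function at each step gives $\E\Lambda^{1/\lambda}\le\exp(Tr^2/(2\lambda^2))$.

Let $b\in\cG$ be an optimal threshold under $P$, and put $U=(\alpha\zeta+(Y-b)_+)/(2H)\in[e^{-L},1]$. H\"older's inequality, used as in \cite{atar}, gives
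\[
\hat\E U\le\E[\Lambda U^{1-\lambda}]\le(\E\Lambda^{1/\lambda})^\lambda(\E U)^{1-\lambda}\le\exp\Big(\frac{Tr^2}{2\lambda}+\lambda L\Big)\E U.
\]
For $\lambda=r\sqrt{T/(2L)}<1$, the exponent is $\nu=r\sqrt{2TL}\le1$. Since $(2H/\alpha)\E U\le H+\zeta$, we get
\[
\widehat{\CVaR}_\alpha(Y)\le\CVaR_\alpha(Y)+(e^\nu-1)(H+\zeta)\le\CVaR_\alpha(Y)+4\nu H.
\]
Exchanging the two models and using \eqref{eq:round} completes the proof.\hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:sep}.}
Let $H=\ell+1$. The states are $s_0$, $v_1$, $v_2$, $1,\dots,\ell$, and an absorbing safe state. States $v_1$, $v_2$ and $\ell$ have cost $1$, and the others have cost $0$. Only $s_0$ offers a choice of action. Our upper bounds are unaffected when some states have a single action.

Action $a\in\{1,2\}$ at $s_0$ leads to a uniformly random element of $\{v_a,1,\dots,\ell\}$. A state $i<\ell$ leads to $i+1$ or to the safe state with equal probability, and state $\ell$ leads to the safe state. One of $v_1,v_2$ leads to the safe state and the other leads to state $1$. The two MDPs differ in which of them does so. Call an action \emph{risky} if its state $v_a$ leads to $1$.

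Under the risky action, the cost is $\gamma+\gamma^{\ell+1}$ with probability exactly $\alpha$. In all other cases the cost is at most $\gamma$, and under either action it equals $\gamma$ with probability at least $1/(\ell+1)\ge\alpha$. A policy that takes the risky action with probability $q$ therefore has $\CVaR_\alpha=\gamma+q\gamma^{\ell+1}$. Since $\gamma^{\ell+1}\ge1/4$, being within $1/10$ of the optimum requires $q\le2/5$. A successful method thus identifies the MDP with probability at least $9/10$, and its two transcript laws must be at total variation distance at least $4/5$.

For either action, the laws of the total cost in the two MDPs are at total variation distance $\alpha$. After $B$ trajectories, the transcript laws of a return-based method are therefore at distance at most $B\alpha$. Hence $B\ge4/(5\alpha)$.

For the upper bound, Assumption~\ref{as:p} holds with $p=1/(\ell+1)$. Moreover $R,L=O(\ell)$ and $T=\tilde O(\ell)$, so \eqref{eq:n} holds with $n=\tilde O(\ell^5)$. A trajectory of $\ell+3$ steps of the uniform policy visits each available state-action pair with probability at least $1/(2\ell+2)$. By the Chernoff bound, $\tilde O(\ell n)$ trajectories visit every pair $n$ times with probability at least $19/20$. We may regard the successive transitions from each pair as an independent sequence drawn in advance. Applying Theorem~\ref{thm:upper} with $\delta=1/20$ to the first $n$ of them, together with Proposition~\ref{prop:npg}, completes the proof.\hfill$\blacksquare$

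\end{document}
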